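\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The limits of the Monte Carlo replica method\\ for arbitrary fitting algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Monte Carlo replica method fits a theory to Gaussian pseudodata centred on a measurement, and the resulting ensemble is often read as a Bayesian posterior. For exact $\chi^2$ minimisation this reading is known to fail in non-linear examples, but realistic fits use neural networks, penalties and early stopping, and could conceivably do better. We study all fitting algorithms which return one replica from each pseudodata sample and have no other access to the measurement. We prove that such an algorithm reproduces the posterior of some prior, on a set of measurements of positive volume, only if its fitted predictions are an affine function of the pseudodata plus Gaussian noise. We then take smooth identifiable theories with broad smooth priors, and data drawn from the Bayesian model, and bound the discrepancy of every algorithm from below by the curvature of the theory. In the limit of precise data, no algorithm improves on penalised least squares by more than a universal factor. There are also weakly non-linear quadratic theories for which the total variation error of every algorithm tends to one with the number of parameters. Finally, in the same smooth setting, we show that centring the pseudodata halfway between the measurement and the best-fit prediction removes the first-order discrepancy of the penalised fit.
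\end{abstract}

\noindent\textbf{Keywords:} Bayesian Statistics, Monte Carlo Replicas, Parton Distributions, SMEFT

\section{Introduction}

The uncertainty quoted by a global fit is only useful if we know what it means. A popular way of producing one is the \textit{Monte Carlo replica method}: the measurement is fluctuated according to its covariance matrix, each fluctuated copy is fitted, and the spread of the fits is reported. The method is used for parton distribution functions (PDFs)~\cite{Forte,NNPDF} and has been used for the Wilson coefficients of the Standard Model Effective Field Theory (SMEFT)~\cite{SMEFiT}. In geophysics it is known as randomised maximum likelihood~\cite{Kitanidis,Oliver}. For a linear theory with a flat or Gaussian prior, a suitable version of it samples the Bayesian posterior exactly~\cite{Oliver,DelDebbio}.

Costantini, Madigan, Mantani and Moore~\cite{CMMM} derived the distribution of the replicas for a non-linear theory, assuming that each fit finds the global minimum of the $\chi^2$-statistic. They showed that it can differ substantially from the posterior, both in analytic examples and in SMEFT and toy PDF fits. Costantini~\cite{Costantini} subsequently expressed the leading difference between the two covariances through the residual-weighted Hessian of the theory.

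A realistic fit, however, does not minimise the $\chi^2$-statistic. It trains a randomly initialised network, with penalties, on a random subset of the pseudodata, and stops early. Such procedures have been studied through closure tests and neural tangent kernels; see for example Ref.~\cite{Elmer}. Whether they agree with Bayesian inference is left open in Sect.~3.2.1 of Ref.~\cite{CMMM}, and App.~C of that work finds the effect of cross-validation hard to predict. Two hopes therefore remain. The methodology might define an implicit prior whose posterior it samples. Alternatively, a well-designed methodology might reproduce the posterior of a prior that we choose. The known exact corrections, such as that of Ref.~\cite{Bardsley}, do not decide either question, because they go back to the measurement in order to accept or reweight each replica.

This work addresses both questions for all fitting algorithms at once. Firstly, with no regularity assumptions, we show that the fitted predictions follow a Bayesian posterior if and only if they are independent of the fit residuals, and that this forces the fit to be linear and Gaussian. For any proper prior with non-Gaussian predictions, the discrepancy is bounded away from zero over all algorithms. Secondly, for smooth identifiable theories with broad smooth priors, we determine the smallest achievable discrepancy, averaged over the Bayesian model, up to a universal factor and second-order corrections. It is set by the curvature of the theory surface. Thirdly, in the same setting, we show that a change to the \textit{pseudodata} removes the first-order discrepancy which no change to the \textit{fit} can remove.

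The exact result rests on Cram\'er's decomposition theorem~\cite{Cramer}. The quantitative results rest on the observation that the ratio of any replica distribution to the posterior is the Bayesian evidence times a log-convex function of the data. Agreement thus requires a log-concave evidence, and curvature makes the logarithm of the evidence convex in certain directions.

The paper is organised as follows. In Sect.~\ref{sec:maths} we define the class of algorithms, establish the results, and illustrate them with toy examples. In Sect.~\ref{sec:applications} we discuss their consequences for SMEFT and PDF fits, and we conclude in Sect.~\ref{sec:conclusions}. Some Gaussian estimates, and the proof of the upper bound, are given in Apps.~\ref{app:gaussian} and~\ref{app:upper}.

\section{The mathematics of general replica methods}
\label{sec:maths}

The message of this section is that the disagreement with Bayesian inference is already fixed when the pseudodata are generated. We set up notation in Sect.~\ref{subsec:setup} and treat exact agreement in Sect.~\ref{subsec:exact}. Lower bounds on the discrepancy follow in Sect.~\ref{subsec:lower}, upper bounds in Sect.~\ref{subsec:upper}, and examples in Sect.~\ref{subsec:toys}.

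\subsection{Bayesian inference and replica algorithms}
\label{subsec:setup}

\paragraph{Bayesian method.} A measurement $y\in\R^n$ is modelled as $y\sim\N(t(c),\Sigma)$, where $c$ denotes the parameters and $\Sigma$ is known and invertible. Multiplying data and theory by $\Sigma^{-1/2}$, we set $\Sigma=I$, and we write $\varphi$ for the standard Gaussian density. Until Sect.~\ref{subsec:lower}, the parameter space is any measurable space and $t$ is any measurable map. A prior $\pi$, possibly improper, has evidence and posterior
\begin{equation}
m(y)=\int\varphi(y-t(c))\,\pi(dc),\qquad P_y(dc)=\frac{\varphi(y-t(c))}{m(y)}\,\pi(dc),
\end{equation}
the latter being defined when $0<m(y)<\infty$. Degenerate Gaussians, including point masses, count as Gaussian throughout.

\paragraph{Replica algorithms.} A \textit{fitting algorithm} is a Markov kernel $\A(x,dc)$, that is, any rule which takes pseudodata $x$ and returns a possibly random parameter value. Its \textit{Monte Carlo posterior} is
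\begin{equation}
\label{eq:Q}
Q_y(dc)=\int \A(x,dc)\,\varphi(x-y)\,dx .
\end{equation}
The rule may involve any loss, architecture, initialisation, optimiser, training-validation split or stopping criterion. It may know the theory and the prior, and its running time is unlimited. It may not depend on $y$ except through $x$, so hyperparameters are regarded as frozen.

\paragraph{The discrepancy.} If $\pi$ is a probability measure, we generate data from the Bayesian model,
\begin{equation}
\label{eq:model}
c\sim\pi,\qquad Y=t(c)+Z,\qquad Z\sim\N(0,I)\ \text{independent of }c,
\end{equation}
and define
\begin{equation}
\Delta(\A)=\E\,\TV(Q_Y,P_Y),\qquad \Delta_*=\inf_{\A}\Delta(\A).
\end{equation}
Here $\TV(Q,P)=\sup_F|Q(F)-P(F)|\in[0,1]$. Equivalently, $\Delta(\A)$ is the total variation distance between the joint laws of (replica, $Y$) and $(c,Y)$.\footnote{Some implementations discard replicas whose pseudodata or fit fail a test. This is not of the form~\eqref{eq:Q}. However, discarding an average fraction $v$ changes $\Delta$ by at most $v$, so our lower bounds on $\Delta$ then apply to $\Delta+v$.}

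\subsection{Conditions for exact agreement}
\label{subsec:exact}

Given a measurement $y$, let $X\sim\N(y,I)$ be the pseudodata and let $\Theta$ be the prediction $t(c)$ of the replica fitted to $X$. The residual of the fit is $X-\Theta$. We only ask that the two methods agree on predictions, which is weaker than agreement on parameters.

\begin{theorem}
\label{thm:exact}
For any theory and any fitting algorithm, the following are equivalent.
\begin{enumerate}
\item[(i)] There is a prior such that $t(c)$ has the same law under $Q_y$ and $P_y$, for all $y$ in a set of positive Lebesgue measure.
\item[(ii)] For one measurement $y$, or equivalently for all, $\Theta$ is independent of $X-\Theta$.
\item[(iii)] There are $\theta_0\in\R^n$ and a symmetric matrix $0\preceq V\preceq I$ such that, for almost every $x$, the prediction fitted to $x$ has law $\N(\theta_0+Vx,\,V-V^2)$.
\end{enumerate}
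In this case $\Theta\sim\N(\theta_0+Vy,V)$.

Moreover, let $\pi$ be a probability measure, and suppose that the mean of $t(c)$ under $Q_y$ exists for every $y$. If it equals the mean under $P_y$ on a set of positive Lebesgue measure, then $t(c)$ is Gaussian under $\pi$.
\end{theorem}

\begin{proof}
Assume (i) on a set $\mathcal D$. Translating data and theory together, we may take $0\in\mathcal D$. Let $(X,\Theta)$ be generated at $y=0$. The laws of the prediction under $Q_y$ and under $P_y$ assign to a Borel set $F$ the masses
\begin{equation}
\label{eq:tilts}
e^{-|y|^2/2}\,\E\big[e^{y\cdot X}1_F(\Theta)\big],\qquad
e^{-|y|^2/2}\,\frac{m(0)}{m(y)}\,\E\big[e^{y\cdot\Theta}1_F(\Theta)\big],
\end{equation}
where the second formula uses agreement at $y=0$. Integrating $e^{-y\cdot\theta}1_F(\theta)$ against both laws gives
\begin{equation}
\E\big[e^{y\cdot(X-\Theta)}\,\big|\,\Theta\in F\big]=\frac{m(0)}{m(y)},\qquad y\in\mathcal D,
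\end{equation}
for every bounded $F$ of positive probability. The left-hand side is finite and real-analytic on all of $\R^n$, so its values on $\mathcal D$ determine it. Hence the conditional law of $X-\Theta$ does not depend on $F$, which is (ii) at $y=0$.

Now assume (ii) at one measurement, again taken to be $0$. Cram\'er's theorem~\cite{Cramer} states that if a sum of two independent real random variables is Gaussian, then so is each summand. Applied to every projection of $X=\Theta+(X-\Theta)$, it gives $\Theta\sim\N(\theta_0,V)$ and $X-\Theta\sim\N(-\theta_0,I-V)$. Conditioning on $X$ yields (iii).

Under (iii), for every $y$ the pair $(\Theta,X-\Theta)$ is jointly Gaussian and uncorrelated, and $\Theta\sim\N(\theta_0+Vy,V)$. Thus (ii) holds for all $y$. By independence, the first expression in Eq.~\eqref{eq:tilts} is then proportional, as a measure in $F$, to $\E[e^{y\cdot\Theta}1_F(\Theta)]$. This gives (i) with the prior $e^{|t(c)|^2/2}Q_0(dc)$.

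For the last statement we follow the idea of Cram\'er's own proof. With $(X,\Theta)$ generated at $y=0$, the functions
\[
\Psi(z)=\int e^{z\cdot t(c)-|t(c)|^2/2}\,\pi(dc),\qquad \mu(z)=\E\big[\Theta\,e^{z\cdot X-z\cdot z/2}\big]
\]
are entire on $\mathbb C^n$, and $|\Psi(z)|\le e^{|z|^2/2}$. Equality of the means says that $\nabla\Psi=\mu\Psi$ on a real set of positive measure, and hence everywhere. Integrating along rays gives $\Psi=e^{f}$ with $f$ entire and $\operatorname{Re}f\le|z|^2/2$. By the Borel--Carath\'eodory inequality, $f$ is a polynomial of degree at most two. So $t(c)$ is Gaussian under $P_0$. Its law under $\pi$ is therefore the exponential of a quadratic on an affine subspace, and is Gaussian because it has finite mass.
\end{proof}

Theorem~\ref{thm:exact} leaves room for a sequence of algorithms whose discrepancy tends to zero. The next result excludes this, and shows that the discrepancy accumulates over independent sectors of a fit.

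\begin{theorem}
\label{thm:gap}
Let $\pi$ be a probability measure under which $t(c)$ is not Gaussian. Then there is $\gamma>0$, depending on $t$ and $\pi$, such that $\Delta_*\ge\gamma$. For the problem made of $N$ independent copies of this one, fitted jointly, $\Delta_*\ge1-3e^{-N\gamma^2/2}$.
\end{theorem}

\begin{proof}
Draw $Y$ from Eq.~\eqref{eq:model} and then $X\sim\N(Y,I)$. Enlarge the class of algorithms by allowing any output $\Theta$ in the one-point compactification of $\R^n$. The possible laws of $(\Theta,X)$ are all those with the given $X$-marginal, and form a weakly compact convex set. The law of $Y$ given $X=x$ has density proportional to $m(y)\varphi(x-y)$, and is continuous in $x$ in total variation. Hence $\tilde f(\theta,x)=\E[f(\theta,Y)\,|\,X=x]$ is bounded and continuous whenever $f$ is. Since $\E f(\Theta,Y)=\E\tilde f(\Theta,X)$, the possible laws of $(\Theta,Y)$ also form a weakly compact convex set.

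By Theorem~\ref{thm:exact}, applied with the predictions as parameters, this set does not contain the law of $(t(c),Y)$. The Hahn--Banach theorem gives a continuous $f$ with $|f|\le1$, and $\gamma>0$, such that
\[
\E f(t(c),Y)\ge3\gamma+\sup_{\A}\E f(\Theta,Y)=3\gamma+\E\bar f(X),\qquad \bar f(x)=\max_\theta\tilde f(\theta,x).
\]
For the equality, let the algorithm choose a near-maximiser from a countable dense set. In particular $\Delta_*\ge\gamma$.

For $N$ copies, consider the event that $N^{-1}\sum_if(\Theta_i,Y_i)>\E\bar f(X)+2\gamma$. Given all the pseudodata and all the outputs, the $Y_i$ are independent, and $f(\Theta_i,Y_i)$ has mean at most $\bar f(X_i)$. Applying Hoeffding's inequality to these variables and then to the $\bar f(X_i)$, the event has probability at most $2e^{-N\gamma^2/2}$. With the true predictions in place of the $\Theta_i$, it has probability at least $1-e^{-N\gamma^2/2}$.
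\end{proof}

\subsection{Calculation of the unavoidable discrepancy}
\label{subsec:lower}

The constant in Theorem~\ref{thm:gap} comes from compactness, and could be too small to matter. We now calculate the size of the discrepancy when the data are more informative than the prior.

\paragraph{Regular problems.} Let $c\in\R^k$ and $\eta>0$. We call the problem \textit{$\eta$-regular} if:
\begin{enumerate}
\item[(R1)] $|t(c)-t(c')|\ge|c-c'|$ for all $c,c'$;
\item[(R2)] $t$ is $C^3$, with $\|D^2t\|\le\eta$ and $\|D^3t\|\le\eta^2$ everywhere;
\item[(R3)] $\pi=e^{-U(c)}dc$ is a probability measure, with $U\in C^2$ and $\|D^2U\|\le k\eta^2$ everywhere.
\end{enumerate}
Here $\|\cdot\|$ is the operator norm of a multilinear map, and $\|\cdot\|_F$ will denote the Frobenius norm. Condition (R1) is identifiability, together with a choice of units for $c$. The others say that the theory and the prior vary on a scale of $1/\eta$ experimental standard deviations.

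\paragraph{Curvature.} At a point $c$, write $L=Dt(c)$, $g=L^TL$ and $L^+=g^{-1}L^T$; by (R1), $\|L^+\|\le1$. Let $T$ be the range of $L$, and split vectors as $v=v_\parallel+v_\perp$ along $T$ and $T^\perp$. For $v\in\R^n$ and $h\in\R^k$, let $H_v(h)=\sum_av_aD^2t_a(c+h)$. With $Z$ as in Eq.~\eqref{eq:model}, define
\begin{equation}
B=(L^+)^TH_{Z_\perp}(0)\,L^+,\qquad
K(c)^2=\E\big[\|B\|_F^2\,\big|\,c\big]=\sum_{i,j=1}^k\big|\big(D^2t(c)[L^+e_i,L^+e_j]\big)_\perp\big|^2,
\end{equation}
where $e_1,\dots,e_k$ is an orthonormal basis of $T$. The symmetric matrix $B$ acts on $T$. To leading order it is the residual-weighted Hessian of Ref.~\cite{Costantini}, in units of the fitted uncertainties. The number $K$ is the norm of the second fundamental form of the theory surface, an intrinsic curvature in the sense of Bates and Watts~\cite{Bates}. It does not depend on the parametrisation, and $K\le k\eta$.

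Let $\mu_Q,V_Q$ and $\mu_P,V_P$ be the mean and covariance of the predictions under $Q_Y$ and $P_Y$ respectively. Constants called $a$ or $C$ are positive and universal; in particular, they do not depend on $n$ or $k$.

\begin{theorem}
\label{thm:lower}
Consider an $\eta$-regular problem, and put $\varepsilon=\eta^2k^{3/2}$. Every fitting algorithm satisfies the following, with expectations taken under Eq.~\eqref{eq:model}.
\begin{enumerate}
\item[(a)] Its central values and covariances obey
\[
\big(\E\|V_Q-V_P\|_F^2\big)^{1/2}+2\big(\E|\mu_Q-\mu_P|^2\big)^{1/2}\ \ge\ \big(\tfrac12\E K^2\big)^{1/2}-C\varepsilon,
\]
where the left-hand side is infinite if the moments do not exist.
\item[(b)] $\Delta(\A)\ge a\,\E\min(K,1)-C\varepsilon$.
\item[(c)] For every $\kappa\ge3$,
\[
\Delta(\A)\ \ge\ 1-\Prob(K<\kappa)-C\Big(\frac{\varepsilon+\log\kappa}{\kappa}\Big)^{1/8}.
\]
\end{enumerate}
\end{theorem}

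The rest of this subsection is the proof. If $\eta\sqrt k>1/16$, then $K\le16\varepsilon$ and all three bounds are trivial for large $C$. We therefore assume $\eta\sqrt k\le1/16$.

We write $O_*(r)$ for a random scalar, vector or matrix whose Euclidean or operator norm has $L^p$ norm at most $C_pr$ for every finite $p$, with $C_p$ depending only on $p$. Such bounds multiply, by H\"older's inequality, and survive conditional expectations. We also write
\[
\delta(h)=t(c+h)-t(c)=Lh+\delta_2(h),\qquad S_v(r)=\sup_{|h|\le r}\|H_v(h)-H_v(0)\|,
\]
so that $|h|\le|\delta(h)|$, $|\delta_2(h)|\le\eta|h|^2/2$, and
\begin{equation}
\label{eq:ftc}
(Dt(c+h)-L)^Tv=\int_0^1H_v(sh)\,h\,ds .
\end{equation}
Let $\hat c(y)$ be a measurable choice of minimiser of $|y-t(\cdot)|$. For $\nu\in T^\perp$, let
\[
\omega(\nu)=\sup_{h\ne0}\frac{(\nu\cdot\delta(h))_+}{|\delta(h)|^2},
\]
which is subadditive, positively homogeneous and at most $\eta|\nu|/2$. The following estimates are proved in App.~\ref{app:gaussian}.

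\begin{lemma}
\label{lem:gaussian}
For an $\eta$-regular problem with $\eta\sqrt k\le1/16$, and for $v=Z$ or $v=Z_\perp$:
\begin{enumerate}
\item[(i)] $H_v(0)=O_*(\eta\sqrt k)$, and $S_v(r)=O_*(\eta^2k)$ for any random $r=O_*(\sqrt k)$;
\item[(ii)] $t(\hat c(Y))-t(c)=O_*(\sqrt k)$;
\item[(iii)] $\omega(Z_\perp)=O_*(\eta\sqrt k)$;
\item[(iv)] $\nabla U(c)=O_*(\eta k)$.
\end{enumerate}
\end{lemma}

\paragraph{Curvature makes the evidence non-log-concave.} Differentiating under the integral gives the standard identities $V_P=\partial\mu_P/\partial y=I+D^2\log m$. We need a lower bound on this matrix along $T$.

\begin{lemma}
\label{lem:evidence}
Let $\mathcal E(c,Y)$ be the least non-negative number such that
\[
W^TD^2\log m(Y)\,W\ \ge\ W^TBW-\mathcal E(c,Y)\,|W|^2\qquad\text{for all }W\in T .
\]
Under the assumptions of Lemma~\ref{lem:gaussian}, $\mathcal E=O_*(\eta^2k)$.
\end{lemma}

\begin{proof}
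Draw $c'$ from $P_Y$, independently of $c$ given $Y$, and let $\langle\cdot\rangle$ denote the average over $c'$. Put $h=c'-c$ and $\delta=\delta(h)$, so that $Y-t(c')=Z-\delta$. The pairs $(c',Y)$ and $(c,Y)$ have the same law. Hence $\nabla U(c')=O_*(\eta k)$, and comparing both $t(c)$ and $t(c')$ with $t(\hat c(Y))$ gives $|h|\le|\delta|=O_*(\sqrt k)$.

We first find the mean residual. The gradient of the posterior density integrates to zero, so $\langle Dt(c')^T(Z-\delta)\rangle=\langle\nabla U(c')\rangle$. For $0\le s\le1$,
\begin{equation}
\label{eq:Hbound}
\|H_{Z-\delta}(sh)\|\le\|H_Z(0)\|+S_Z(|h|)+\eta|\delta|=O_*(\eta\sqrt k).
\end{equation}
By Eq.~\eqref{eq:ftc}, $L^T\langle Z-\delta\rangle=O_*(\eta k)$, and multiplying by $(L^+)^T$ bounds $\langle Z-\delta\rangle_\parallel$. Also $\delta_\perp=\delta_2(h)_\perp=O_*(\eta k)$. Therefore
\begin{equation}
\label{eq:meanres}
\langle Z-\delta\rangle=Z_\perp+O_*(\eta k).
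\end{equation}

Now let $W=Lw$, so $|w|\le|W|$, and set
\[
F_s(c')=\tfrac12|Y+sW-t(c'+sw)|^2+U(c'+sw).
\]
Shifting the integration variable in $m(Y+sW)$ by $sw$ and using Jensen's inequality,
\[
\log m(Y+sW)-\log m(Y)=\log\langle e^{F_0-F_s}\rangle\ge\langle F_0-F_s\rangle,
\]
with equality at $s=0$. Both sides are $C^2$ in $s$, since the posterior has Gaussian tails and the derivatives of $F_s$ grow polynomially. Comparing second derivatives at $0$,
\begin{equation}
W^TD^2\log m(Y)\,W\ge\big\langle w^TH_{Z-\delta}(h)\,w-|(Dt(c')-L)w|^2-w^TD^2U(c')\,w\big\rangle .
\end{equation}
The last two terms have total size at most $(\eta^2|h|^2+k\eta^2)|w|^2$. In the first,
\[
\|H_{Z-\delta}(h)-H_{Z-\delta}(0)\|\le S_Z(|h|)+\eta^2|\delta||h|=O_*(\eta^2k),
\]
and $\langle H_{Z-\delta}(0)\rangle=H_{Z_\perp}(0)+O_*(\eta^2k)$ by Eq.~\eqref{eq:meanres}. Since $w^TH_{Z_\perp}(0)w=W^TBW$, the lemma follows.
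\end{proof}

Let $B_+$ be the positive part of $B$ and put $b=\|B_+\|_F$. Given $c$, the matrix $B$ is a centred Gaussian, so
\begin{equation}
\label{eq:bmoments}
\E[b^2\,|\,c]=K^2/2,\qquad \E[b^4\,|\,c]\le3K^4 .
\end{equation}

\paragraph{Proof of part (a).} This is an argument of Cram\'er--Rao type. We may assume that the left-hand side is finite and that $\E K^2>0$. Let $X=Y+Z'$ be the pseudodata and $\Theta$ the fitted prediction; then $\E|\Theta-t(c)|^2<\infty$. Let $J$ be the cross-covariance of $\Theta$ and $Z'$ given $Y$. The covariance of $\Theta-Z'$ given $Y$ is
\[
V_Q-J-J^T+I\succeq0 .
\]
Take the trace against $M=B_+/(\E b^2)^{1/2}$ and rearrange:
\begin{equation}
\label{eq:cr}
\E\tr M(V_Q-V_P)-2\,\E\tr M(J-V_P)\ \ge\ \E\tr M(V_P-I).
\end{equation}
The matrix $M$ acts on $T$ and depends only on $(c,Z_\perp)$. Exchanging $Z_\parallel$ with $Z'_\parallel$ preserves $M$, $X$ and the joint law of the variables. Hence
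\[
\E\tr MJ=\E[MZ'\cdot(\Theta-t(c))]=\E[MZ\cdot(\Theta-t(c))]=\E[MZ\cdot(\mu_Q-t(c))].
\]
Gaussian integration by parts in $Z_\parallel$ gives $\E\tr MV_P=\E[MZ\cdot(\mu_P-t(c))]$. Since $\E|MZ|^2=\E\|M\|_F^2=1$, the Cauchy--Schwarz inequality bounds the left-hand side of Eq.~\eqref{eq:cr} by the left-hand side of (a). By Lemma~\ref{lem:evidence} and $\tr M\le\sqrt k\|M\|_F$, the right-hand side is at least
\[
\E\tr MB-\E[\mathcal E\tr M]\ge(\E b^2)^{1/2}-C\varepsilon .
\]
Eq.~\eqref{eq:bmoments} completes the proof. \qed

\paragraph{The ratio of the two posteriors.} For parts (b) and (c) we need a constraint on the whole distribution $Q_y$. Disintegrate $\A(x,dc)\varphi(x)dx=Q_0(dc)\,\Gamma(dx\,|\,c)$. Then Eq.~\eqref{eq:Q} reads
\[
Q_y(dc)=Q_0(dc)\,e^{-|y|^2/2}\int e^{y\cdot x}\,\Gamma(dx\,|\,c).
\]
For $Q_0$-almost every $c$ the integral is finite for all $y$, because $\int e^{|x|^2/4}\varphi(x)dx<\infty$. Let $q_0$ be the density, with respect to $\pi$, of the absolutely continuous part of $Q_0$, set to zero on the exceptional set. The density of the absolutely continuous part of $Q_y$ with respect to $P_y$ is
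\begin{equation}
\label{eq:ratio}
\Lambda(c,y)=m(y)\,\frac{q_0(c)}{\varphi(t(c))}\int e^{y\cdot(x-t(c))}\,\Gamma(dx\,|\,c).
\end{equation}
Laplace transforms are log-convex. Thus, \textit{for each $c$, either $\Lambda(c,\cdot)$ vanishes identically or $\log\Lambda(c,\cdot)-\log m$ is convex.} Apart from normalisation, this is all that we shall use about the algorithm. Normalisation gives
\begin{equation}
\label{eq:tvratio}
\E\Lambda\le1,\qquad\Delta(\A)=\E(1-\Lambda)_+,\qquad
\E\min(|\log\Lambda|,1)\le2\,\E|1-\Lambda|\le4\Delta(\A).
\end{equation}

\paragraph{A random line in data space.} We now move the data along a line on which $\log m$ is strongly convex, while keeping every point of the line a typical measurement. Given $(c,Z)$, draw
\[
W\sim\N\big(0,B_+/2b\big),\qquad Y_s=Y+sW,\qquad0\le s\le1,
\]
with $W=0$ if $b=0$. Since $W\in T$, the matrix $B$ is the same at every $(c,Y_s)$. Put
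\[
\beta=W^TBW=b\psi/2 .
\]
Given $(c,Z)$, the variable $\psi$ is a convex combination of squares of independent standard normals; we set $\psi=1$ if $b=0$. Conditionally, therefore, $\E\psi=1$ and $\E\psi^2\le3$, and Jensen's inequality gives $\E\psi^{-1/3}\le C$.

Given $(c,Z_\perp)$, the vector $Z_\parallel+sW$ is a centred Gaussian on $T$. Its covariance has eigenvalues $1+\alpha_i$, with $\alpha_i\ge0$ and $\sum\alpha_i^2\le1/4$. Let $\rho_s$ be the density of the law of $(c,Y_s)$ with respect to that of $(c,Y)$. Gaussian integration gives, conditionally on $(c,Z_\perp)$,
\begin{equation}
\label{eq:contig}
\E\rho_s(c,Y)^2=\prod_i\frac1{\sqrt{1-\alpha_i^2}}\le2,\qquad
\E\rho_s(c,Y)^{-1}=\prod_i\frac{1+\alpha_i}{\sqrt{1+2\alpha_i}}\le2 .
\end{equation}
Let $e(s)=|W|^2\mathcal E(c,Y_s)$ and $\bar e=\int_0^1e(s)ds$. We have $\E|W|^4\le k$, and Eq.~\eqref{eq:contig} gives $\E\mathcal E(c,Y_s)^2\le(2\,\E\mathcal E(c,Y)^4)^{1/2}$. Lemma~\ref{lem:evidence} then implies
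\begin{equation}
\E\bar e\le C\varepsilon .
\end{equation}

Set $f(s)=\log\Lambda(c,Y_s)$, and suppose that $q_0(c)>0$. By Eq.~\eqref{eq:ratio} and the definition of $\mathcal E$, the function
\[
\tilde f(s)=f(s)+\int_0^s(s-u)\,e(u)\,du
\]
is $\beta s^2/2$ plus a convex function, and $|\tilde f-f|\le\bar e$. On either side of its minimum, $\tilde f$ changes by at least $\beta l^2/2$ across any interval of length $l$. It follows that for $\ell>0$ and $\beta>0$,
\begin{equation}
\label{eq:line}
\mathrm{Leb}\{s\in[0,1]:|f(s)|\le\ell\}\le4\sqrt{(\ell+\bar e)/\beta}.
\end{equation}
This also holds if $q_0(c)=0$, since then $f\equiv-\infty$.

\paragraph{Proof of part (b).} Given $c$, the Paley--Zygmund inequality and Eq.~\eqref{eq:bmoments} give $b\ge K/2$ with probability at least $1/48$. Given $(c,Z)$, the same inequality gives $\psi\ge1/2$ with probability at least $1/12$. Hence $\Prob(\beta\ge K/8\,|\,c)\ge p_0:=1/576$.

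Let $\rho_{\max}=16/p_0$. By Eq.~\eqref{eq:contig}, $\Prob(\rho_s(c,Y_s)>\rho_{\max}\,|\,c)\le p_0/8$ for each $s$. Markov's inequality then shows that the event
\[
\mathcal G=\big\{\beta\ge K/8,\ \ \mathrm{Leb}\{s:\rho_s(c,Y_s)>\rho_{\max}\}\le1/4\big\}
\]
has probability at least $p_0/2$ given $c$. Put $\ell=K/1024$. On $\mathcal G$, if $\bar e<\ell$, then Eq.~\eqref{eq:line} gives $|f(s)|>\ell$ on at least half of $[0,1]$. Consequently, on $\mathcal G$,
\[
\int_0^11\{\rho_s(c,Y_s)\le\rho_{\max}\}\min(|f(s)|,1)\,ds\ \ge\ \tfrac14\big(\min(\ell,1)-\bar e\big),
\]
the inequality being trivial when $\bar e\ge\ell$. Changing measure from $(c,Y_s)$ to $(c,Y)$ and using Eq.~\eqref{eq:tvratio}, the expectation of the left-hand side is at most $4\rho_{\max}\Delta(\A)$. Thus
\[
4\rho_{\max}\Delta(\A)\ge\frac{p_0}8\,\E\min(K/1024,1)-C\varepsilon,
\]
which is (b). \qed

\paragraph{Proof of part (c).} Put $\ell=\log\kappa$ and $F=\{(c,y):K(c)\ge\kappa,\ |\log\Lambda(c,y)|\le\ell\}$. Since $\Prob(\Lambda>\kappa)\le1/\kappa$,
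\begin{equation}
\label{eq:overlap}
1-\Delta(\A)=\E\min(\Lambda,1)\le\Prob(K<\kappa)+\Prob((c,Y)\in F)+2/\kappa .
\end{equation}
By the Cauchy--Schwarz inequality and Eq.~\eqref{eq:contig}, $\Prob((c,Y)\in F)^2\le2\,\Prob((c,Y_s)\in F)$ for each $s$. We average over $s$ and apply Eq.~\eqref{eq:line}, together with $\min(1,4\sqrt u)\le4u^{1/4}$:
\[
\Prob((c,Y)\in F)^2\le2\,\Prob(K\ge\kappa,\ b<\kappa/2)+8\,\E\Big(\frac{4(\ell+\bar e)}{\kappa\psi}\Big)^{1/4}.
\]
H\"older's inequality and $\E\psi^{-1/3}\le C$ bound the last term by $C((\ell+\varepsilon)/\kappa)^{1/4}$.

For the other term, $b$ is the Frobenius distance from $B$ to the negative semidefinite cone, so it is an $\eta\sqrt k$-Lipschitz function of $Z_\perp$. By the Gaussian Poincar\'e inequality, its variance given $c$ is at most $1$. If $K\ge\kappa\ge3$, its mean is therefore at least $(K^2/2-1)^{1/2}\ge3\kappa/5$, and $\Prob(b<\kappa/2\,|\,c)\le100/\kappa^2$. Substituting into Eq.~\eqref{eq:overlap} proves (c). \qed

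\subsection{Attaining the bound, and recentring the pseudodata}
\label{subsec:upper}

To see that Theorem~\ref{thm:lower} gives the right size, consider least squares with a penalty which accounts for the prior:
\begin{equation}
\label{eq:pen}
\hat c_R(x)=\argmin_c\Big\{\tfrac12|x-t(c)|^2+R(c)\Big\},\qquad R=U+\tfrac12\log\det g .
\end{equation}
Here $e^{-R}$ is the density of the prior with respect to volume on the theory surface. We also allow the centre of the pseudodata to move towards the unpenalised best fit,
\begin{equation}
\label{eq:centre}
X\sim\N(y_\tau,I),\qquad y_\tau=(1-\tau)\,y+\tau\,t(\hat c(y)),\qquad0\le\tau\le1 .
\end{equation}
The choice $\tau=0$ is the replica method, and $\tau=1$ is the usual parametric bootstrap. For $\tau>0$ the procedure need not have the form~\eqref{eq:Q}, so our lower bounds do not apply to it. Let $\Delta_\tau$ be the total variation distance between the law of $\hat c_R(X)$ and the posterior, averaged under Eq.~\eqref{eq:model}.

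\begin{theorem}
\label{thm:upper}
For an $\eta$-regular problem with $\eta k\le1/16$, and for $0\le\tau\le1$,
\[
\Delta_\tau\le\frac{|1-2\tau|}{2\sqrt2}\,\E K+C\eta^2k^2 .
\]
\end{theorem}

The proof is given in App.~\ref{app:upper}. Combining it with Theorem~\ref{thm:lower} determines the behaviour for precise data.

\begin{corollary}
Fix a theory and a prior which are $\eta$-regular for some $\eta$, with curvature $K$. Let the data and the pseudodata have covariance $\sigma^2I$. As $\sigma\to0$,
\[
a\,\sigma\,\E K-O(\sigma^2)\ \le\ \Delta_*\ \le\ \Delta_0\ \le\ \frac{\sigma}{2\sqrt2}\,\E K+O(\sigma^2),
\qquad\Delta_{1/2}=O(\sigma^2).
\]
Furthermore, $\E K>0$ unless the theory surface is an affine subspace.
\end{corollary}

\begin{proof}
Dividing data and parameters by $\sigma$ gives the theory $t(\sigma c)/\sigma$ with unit covariance. This problem is $\sigma\eta$-regular, and its curvature is $\sigma K\le\sigma k\eta$. Theorems~\ref{thm:lower}(b) and~\ref{thm:upper} now give the bounds. If $\E K=0$, then $K\equiv0$ by continuity, so the tangent space is constant. The surface is then an open subset of a $k$-plane, and is closed by (R1), so it is the whole plane.
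\end{proof}

\paragraph{Summary.} For Gaussian pseudodata centred on the measurement, we have shown the following.
\begin{itemize}
\item In any theory, an algorithm has an implicit prior only if its predictions are linear and Gaussian.
\item In a regular curved theory with precise data, every algorithm has an error of first order in $\sigma$. Penalised least squares is optimal up to a universal factor.
\item In the same setting, moving the centre of the pseudodata halfway to the best-fit prediction reduces the error of penalised least squares to second order. This costs one additional fit for the entire ensemble.
\end{itemize}

\subsection{Toy examples: linear, one-parameter and many-parameter theories}
\label{subsec:toys}

\paragraph{Example 1 - Linear theory with shrinkage.} Suppose the fitted prediction is $\theta_0+Vx$, with $V$ symmetric and $0\preceq V\preceq I$. Ridge regression has this form, as does gradient flow on a linear theory stopped at a fixed time. If $V$ has an eigenvalue in $(0,1)$, Theorem~\ref{thm:exact} shows that no prior explains the ensemble. It becomes Bayesian precisely when independent Gaussian noise of covariance $V-V^2$ is added. Randomised maximum likelihood supplies this noise by fluctuating the centre of the prior~\cite{Oliver}. At the level of predictions, that known construction is thus the only exact one.

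\paragraph{Example 2 - Quadratic and circular theories.} Ref.~\cite{CMMM} considers $t(c)=t_0+t_{\rm lin}c+t_{\rm quad}c^2$ with $t_{\rm quad}>0$, and $t(c)=t_0(\cos c,\sin c)$. In both, each prediction is bounded below, and so is Gaussian only if it is constant. Theorem~\ref{thm:gap} therefore applies to every proper prior with non-constant predictions. An algorithm may smooth out the delta function found in the quadratic case, but it cannot recover the posterior.

The circle does not satisfy (R1), but it illustrates why the midpoint works. At leading order, the Monte Carlo and Bayesian variances of $c$ are $|y|^{-2}$ and $(t_0|y|)^{-1}$ respectively~\cite{Costantini}. They match if the pseudodata are centred at the geometric mean of the radii $t_0$ and $|y|$. The midpoint uses the arithmetic mean, which differs at second order.

\paragraph{Example 3 - Many weakly non-linear parameters.} Take linear and purely quadratic data together:
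\[
t(c)=\big(c,\ \tfrac\eta2\,c\otimes c\big)\in\R^{k+k^2},\qquad\eta=k^{-3/4},\qquad\pi=\N(0,\sqrt k\,I).
\]
This problem is $\eta$-regular, with $\varepsilon=1$. For $u,v$ orthogonal to $c$, the vector $D^2t[u,v]=(0,\frac\eta2(u\otimes v+v\otimes u))$ lies in $T^\perp$, and $|Lu|^2=(1+\eta^2|c|^2/2)|u|^2$. Summing over these directions,
\[
K\ge\frac{\eta\sqrt{k(k-1)/2}}{1+\eta^2|c|^2/2}.
\]
Since $\eta^2|c|^2\to1$ in probability, $K\ge k^{1/4}/3$ with probability tending to one. Theorem~\ref{thm:lower}(c) gives $\Delta_*\to1$ as $k\to\infty$. Yet $B=O_*(k^{-1/4})$ in operator norm, so the effect of curvature is small in each single direction. Small effects in many directions are enough to make every replica ensemble almost disjoint from the joint posterior.

\section{Applications in high energy physics}
\label{sec:applications}

We now describe what these results imply for the two types of fit studied in Ref.~\cite{CMMM}. We have not evaluated $K$ on experimental data or optimised the universal constants, so we make no numerical claim about any published fit.

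\subsection{SMEFT fits}

Suppose that a predicted cross-section is bounded below as a function of the Wilson coefficients, as it is when computed from a complete squared amplitude. By Theorem~\ref{thm:exact}, an exactly Bayesian algorithm must assign it a fixed value, with zero uncertainty and no dependence on the data. No informative fit of that cross-section is therefore Bayesian, whichever prior is used for the comparison.

If the prior is uniform on a box, all predictions are bounded. Unless they are constant, no algorithm reproduces even the Bayesian central values on a set of measurements of positive volume, and Theorem~\ref{thm:gap} gives a strictly positive discrepancy. Theorems~\ref{thm:lower} and~\ref{thm:upper} require (R1) in addition, and so do not cover fits with degenerate solutions.

\subsection{PDF fits}

Theorem~\ref{thm:exact} applies to neural network fits with random initialisation, training-validation splits and early stopping, provided that the hyperparameters and covariance matrix are frozen and no replicas are discarded. Its condition (ii) also provides a test which needs only one ensemble, and no prior or Bayesian calculation. If the fitted predictions are correlated with the residuals to their own pseudodata, then the methodology has no implicit prior.

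For the quantitative results, take the parameters to be the values of the PDFs on an interpolation grid, as in the toy model of Ref.~\cite{CMMM}. Leaving aside ratio observables, deep inelastic scattering (DIS) predictions are linear in these values and hadronic predictions are quadratic. If the DIS data determine all the parameters, then (R1) holds after a linear change of units. Conditions (R2) and (R3) then hold, for some $\eta$, with any non-degenerate Gaussian prior. A network which outputs the grid values is one more algorithm, and so is subject to Theorem~\ref{thm:lower}.

Part (a) is the relevant statement for users of central values and error bands. The leading covariance discrepancy of plain least squares is given by $B$~\cite{Costantini}, whose root-mean-square size is $(\E K^2)^{1/2}$. Up to the remainder $C\varepsilon$, every algorithm retains at least a fraction $1/\sqrt2$ of this, in the combined error on covariances and central values.

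\section{Conclusions}
\label{sec:conclusions}

We have studied the Monte Carlo replica method without assuming anything about how a replica is fitted to its pseudodata.

In Sect.~\ref{subsec:exact}, we showed that exact agreement with Bayesian inference, for any prior, requires linear Gaussian predictions. For proper priors with non-Gaussian predictions, agreement cannot be approached either.

In Sects.~\ref{subsec:lower} and~\ref{subsec:upper}, we showed that for regular problems the best achievable discrepancy, averaged over the Bayesian model, is governed by the curvature of the theory surface. For precise data it is of first order in the experimental uncertainty, and penalised least squares attains it up to a universal factor. Centring the pseudodata between the measurement and the best-fit prediction lowers the error of this fit to second order.

Our explicit bounds do not cover unidentifiable parameters, and become trivial for strongly informative priors. In those cases we have only the qualitative Theorems~\ref{thm:exact} and~\ref{thm:gap}. Natural next steps are to apply the residual test to existing PDF ensembles, and to benchmark the recentred pseudodata against a Bayesian fit.

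\appendix

\section{Gaussian estimates}
\label{app:gaussian}

In this appendix we prove Lemma~\ref{lem:gaussian}. We use two standard facts~\cite{Adler}. Let $G$ be a $\lambda$-Lipschitz map into $\R^n$ from a subset of a ball of radius $r$ in $\R^j$. The Sudakov--Fernique inequality gives $\E\sup Z\cdot G\le\lambda r\sqrt j$. The Borell--TIS inequality states that $\sup Z\cdot G$ exceeds its mean by more than $u\sup|G|$ with probability at most $e^{-u^2/2}$. Both apply to $Z_\perp$ on projecting $G$. In parts (i)--(iii) we condition on $c$.

\paragraph{Part (i).} Apply these facts to $\pm D^2t(c)[w,w]$ on $|w|\le1$, to obtain $H_v(0)=O_*(\eta\sqrt k)$. For fixed $r$, apply them to
\[
\pm\big(D^2t(c+rh)-D^2t(c)\big)[w,w],\qquad|h|,|w|\le1 .
\]
This map is $3\eta^2r$-Lipschitz and bounded by $\eta^2r$, so
\begin{equation}
\label{eq:S}
S_v(r)=O_*(\eta^2r\sqrt k).
\end{equation}
For random $r=O_*(\sqrt k)$, write
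\[
S_v(r)\le S_v(\sqrt k)+\sum_{j\ge1}S_v(2^j\sqrt k)\,1\{r>2^{j-1}\sqrt k\}.
\]
The $j$th indicator is at most $4^{1-j}r^2/k=O_*(4^{-j})$, so the total is $O_*(\eta^2k)$.

\paragraph{Part (ii).} We have $Z_\perp\cdot\delta(h)=Z_\perp\cdot\delta_2(h)$. The set $\{h:|\delta(h)|\le r\}$ lies in the ball of radius $r$, where $\delta_2$ is $\eta r$-Lipschitz. On this set $|\delta(h)_\perp|\le r$. Hence
\begin{equation}
\label{eq:width}
\sup_{|\delta(h)|\le r}Z_\perp\cdot\delta(h)\le\eta\sqrt k\,r^2+r\,u_r,\qquad u_r\ge0,\quad\Prob(u_r>u)\le e^{-u^2/2}.
\end{equation}
The vector $\hat\delta=t(\hat c(Y))-t(c)$ satisfies $|\hat\delta|^2/2\le Z\cdot\hat\delta$. If $r/2<|\hat\delta|\le r$, then Eq.~\eqref{eq:width} and $\eta\sqrt k\le1/16$ give $r\le16(|Z_\parallel|+u_r)$. Therefore
\[
|\hat\delta|\le1+32|Z_\parallel|+\sum_{r=2,4,8,\dots}r\,1\{u_r>r/32\}=O_*(\sqrt k).
\]

\paragraph{Part (iii).} If $|\delta(h)|\le1/\eta$, Taylor's formula bounds the ratio defining $\omega(Z_\perp)$ by
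\[
\tfrac12\big(\|H_{Z_\perp}(0)\|+S_{Z_\perp}(1/\eta)\big),
\]
which is $O_*(\eta\sqrt k)$ by Eq.~\eqref{eq:S}. Otherwise $r/2<|\delta(h)|\le r$ for some $r=2^j/\eta$ with $j\ge1$, and Eq.~\eqref{eq:width} bounds the ratio by $4\eta\sqrt k+4u_r/r$. The sum of $u_r/r$ over these radii is $O_*(\eta)$.

\paragraph{Part (iv).} For an integer $j\ge1$, integration by parts under $\pi$ gives
\[
\E|\nabla U|^{2j}=\E\operatorname{div}\big(|\nabla U|^{2j-2}\nabla U\big)\le k\eta^2(k+2j-2)\,\E|\nabla U|^{2j-2}.
\]
To justify it, insert a smooth cutoff at radius $r$, with gradient of size $O(1/r)$. Since $|\nabla U|$ grows at most linearly, the extra term is dominated by a multiple of $|\nabla U|^{2j-2}$, which is integrable by induction. It therefore vanishes as $r\to\infty$. Iterating the inequality gives $\nabla U=O_*(\eta k)$. \qed

\section{The discrepancy of the penalised fit}
\label{app:upper}

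In this appendix we prove Theorem~\ref{thm:upper}. We find a function $q(c\,|\,y)$ such that the law of the fit dominates $q(c\,|\,y)\,dc$. Then
\begin{equation}
\label{eq:upperratio}
\Delta_\tau\le\E(1-\Lambda)_+,\qquad\Lambda=\frac{q(c\,|\,Y)\,m(Y)}{\varphi(Z)\,e^{-U(c)}},
\end{equation}
with expectation under Eq.~\eqref{eq:model}. Only lower bounds on $q$ and $m$ are therefore needed. We write $\varphi_\parallel$ and $\varphi_\perp$ for the standard Gaussian densities on $T$ and $T^\perp$.

\paragraph{The penalty.} Let $j=\frac12\log\det g$, and let dots denote derivatives along a fixed unit vector. Then
\begin{equation}
\label{eq:logdet}
\dot j=\tr(L^+\dot L),\qquad
\ddot j=\tr(L^+\ddot L)+\tr\big(g^{-1}\dot L^T(I-LL^+)\dot L\big)-\tr\big((L^+\dot L)^2\big).
\end{equation}
Thus $|\nabla j|\le k\eta$ and $\|D^2R\|\le4k\eta^2<1$. Together with (R1), this shows that the minimum in Eq.~\eqref{eq:pen} exists; ties are broken measurably. By Lemma~\ref{lem:gaussian}(iv), the tangent vector $p=(L^+)^T\nabla R(c)$ is $O_*(\eta k)$.

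\paragraph{The density of the fit.} We use the coordinates on pseudodata space of Ref.~\cite{CMMM}, adapted to the penalty; see also Ref.~\cite{Pazman}. The point $c$ is stationary for pseudodata $x$ exactly when $L^T(x-t(c))=\nabla R(c)$, that is, when
\[
x=t(c)+p+\nu,\qquad\nu\in T^\perp .
\]
Use a local orthonormal frame for $\nu$. Differentiating the stationarity condition gives $L^T\partial_cx=g-H_{p+\nu}(0)+D^2R$. Hence the map $(c,\nu)\mapsto x$ has Jacobian $\sqrt{\det g}\,|\det(I-M_\nu)|$, where
\[
M_\nu=(L^+)^T\big(H_{p+\nu}(0)-D^2R(c)\big)L^+ .
\]
Let $\Omega_c$ be the set of $\nu$ for which $c$ is the unique global minimiser. The map is injective on $\{(c,\nu):\nu\in\Omega_c\}$. By the area formula, writing $z=y_\tau-t(c)$, we may take
\begin{equation}
\label{eq:q}
q(c\,|\,y)=\sqrt{\det g}\;\varphi_\parallel(z_\parallel-p)\,\mathcal J,\qquad
\mathcal J=\E_\zeta\big[1_{\Omega_c}(\nu)\,|\det(I-M_\nu)|\big],
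\end{equation}
where $\nu=z_\perp+\zeta$ and $\zeta$ is an independent standard Gaussian on $T^\perp$.

\paragraph{The centre of the pseudodata.} Let $\hat h=\hat c(Y)-c$ and $\hat\delta=\delta(\hat h)$, both of which are $O_*(\sqrt k)$. Stationarity of the unpenalised fit and Eq.~\eqref{eq:ftc} give
\begin{equation}
\label{eq:stat}
L^T(\hat\delta-Z)=\int_0^1H_{Z-\hat\delta}(s\hat h)\,\hat h\,ds .
\end{equation}
As in Eq.~\eqref{eq:Hbound}, the right-hand side is $O_*(\eta k)$, and so is $\delta_2(\hat h)$. Hence
\[
Z-\hat\delta=Z_\perp+O_*(\eta k),\qquad\hat h=L^+Z+O_*(\eta k).
\]
It follows that $H_{Z-\hat\delta}(s\hat h)=H_{Z_\perp}(0)+O_*(\eta^2k)$, uniformly in $s$. Substituting into Eq.~\eqref{eq:stat} and multiplying by $(L^+)^T$ gives $\hat\delta_\parallel=Z_\parallel+BZ+O_*(\eta^2k^{3/2})$. Since $z=(1-\tau)Z+\tau\hat\delta$, we obtain $z_\perp=(1-\tau)Z_\perp+O_*(\eta k)$ and
\begin{equation}
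\label{eq:gausspart}
\log\frac{\varphi_\parallel(z_\parallel-p)}{\varphi_\parallel(Z_\parallel)}=-\tau Z^TBZ+p\cdot Z+O_*(\eta^2k^2).
\end{equation}
Note also that $\tr B$ and $Z^TBZ$ are $O_*(\eta k)$. Indeed, given $(c,Z_\parallel)$ they are centred Gaussians, with standard deviations at most $\eta k$ and $\eta|Z_\parallel|^2$.

\paragraph{The determinant.} For $x=t(c)+p+\nu$, the objective in Eq.~\eqref{eq:pen} at $c+h$, minus its value at $c$, equals
\[
\tfrac12|\delta(h)|^2-\nu\cdot\delta(h)-p\cdot\delta_2(h)+R(c+h)-R(c)-\nabla R(c)\cdot h .
\]
This is at least $(\frac12-\omega(\nu)-\frac12\eta|p|-2k\eta^2)|\delta(h)|^2$. Thus $\nu\in\Omega_c$ on the event
\[
\mathcal G=\big\{\omega(\nu)\le\tfrac14,\ \ \eta|p|\le\tfrac14,\ \ \|M_\nu\|\le\tfrac12\big\}.
\]
Let $B'$ be defined as $B$, with $\zeta$ in place of $Z_\perp$. Then
\[
M_\nu=(1-\tau)B+B'+O_*(\eta^2k),\qquad\omega(\nu)\le\omega(Z_\perp)+\omega(\zeta)+O_*(\eta^2k).
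\]
By Lemma~\ref{lem:gaussian}, the three quantities defining $\mathcal G$ are $O_*(\eta\sqrt k)$. Bounding an indicator by a square gives $1_{\mathcal G^c}=O_*(\eta^2k)$. Since $M_\nu$ acts on the $k$-dimensional space $T$,
\[
\|M_\nu\|_F^2=O_*(\eta^2k^2),\qquad\tr M_\nu=(1-\tau)\tr B+\tr B'+O_*(\eta^2k^2).
\]
On $\mathcal G$ we have $\det(I-M_\nu)\ge\exp(-\tr M_\nu-\|M_\nu\|_F^2)$. The integrand of $\mathcal J$ is therefore at least
\[
1-\tr M_\nu-\|M_\nu\|_F^2-1_{\mathcal G^c}\big(1+|\tr M_\nu|\big).
\]
The term $\tr B'$ averages to zero over $\zeta$, so
\begin{equation}
\label{eq:detpart}
\mathcal J\ge1-(1-\tau)\tr B+O_*(\eta^2k^2).
\end{equation}

\paragraph{The evidence.} In the integral defining $m(Y)$, use the variable $c+h$ with $h=L^+(Z_\parallel+\xi)$ and $\xi\in T$. Then $Y-t(c+h)=Z_\perp-\xi-\delta_2(h)$, and
\[
m(Y)=\frac{\varphi_\perp(Z_\perp)}{\sqrt{\det g}}\,
\E_\xi\exp\Big((Z_\perp-\xi)\cdot\delta_2(h)-\tfrac12|\delta_2(h)|^2-U(c+h)\Big),
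\]
with $\xi$ a standard Gaussian on $T$. Since $h=O_*(\sqrt k)$, we have $|\delta_2(h)|^2=O_*(\eta^2k^2)$. Taylor's formula gives
\begin{align*}
\E_\xi\,Z_\perp\cdot\delta_2(h)&=\tfrac12Z^TBZ+\tfrac12\tr B+O_*(\eta^2k^2),\\
\E_\xi\,\xi\cdot\delta_2(h)&=\sum_ie_i\cdot D^2t(c)[L^+e_i,L^+Z]+O_*(\eta^2k^2),\\
\E_\xi\,U(c+h)&=U(c)+\nabla U(c)\cdot L^+Z+O_*(\eta^2k^2).
\end{align*}
Before averaging, the three remainders are bounded by $|h|^2S_{Z_\perp}(|h|)$, $\eta^2|\xi||h|^3$ and $k\eta^2|h|^2$ respectively. By Eq.~\eqref{eq:logdet}, the sum in the second line is $\nabla j\cdot L^+Z$. Jensen's inequality now yields
\begin{equation}
\label{eq:evpart}
\log\frac{m(Y)\sqrt{\det g}}{\varphi_\perp(Z_\perp)\,e^{-U(c)}}\ge\tfrac12Z^TBZ+\tfrac12\tr B-p\cdot Z+O_*(\eta^2k^2).
\end{equation}

\paragraph{Putting the factors together.} Substitute Eqs.~\eqref{eq:q}, \eqref{eq:gausspart}, \eqref{eq:detpart} and~\eqref{eq:evpart} into Eq.~\eqref{eq:upperratio}. The terms $p\cdot Z$ cancel, and $\Lambda\ge e^{u_1}(1+u_2)_+$, where
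\[
u_1=\big(\tfrac12-\tau\big)Z^TBZ+\tfrac12\tr B+O_*(\eta^2k^2),\qquad u_2=-(1-\tau)\tr B+O_*(\eta^2k^2).
\]
Both are $O_*(\eta k)$. For all real $u_1,u_2$,
\[
e^{u_1}(1+u_2)_+\ge(1+u_1)_+(1+u_2)_+\ge1+u_1+u_2-|u_1u_2| .
\]
Hence
\begin{equation}
\Lambda\ge1+\big(\tfrac12-\tau\big)\big(Z^TBZ-\tr B\big)+O_*(\eta^2k^2).
\end{equation}
Given $c$, the variable $Z^TBZ-\tr B$ has mean zero and variance $2K^2$. Its positive and negative parts therefore each have mean at most $K/\sqrt2$. Eq.~\eqref{eq:upperratio} gives Theorem~\ref{thm:upper}. \qed

\begin{thebibliography}{99}

\bibitem{Forte} S.~Forte, L.~Garrido, J.~I.~Latorre and A.~Piccione, \textit{Neural network parametrization of deep inelastic structure functions}, JHEP \textbf{05} (2002) 062.

\bibitem{NNPDF} NNPDF Collaboration, R.~D.~Ball et al., \textit{The path to proton structure at 1\% accuracy}, Eur. Phys. J. C \textbf{82} (2022) 428.

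\bibitem{SMEFiT} T.~Giani, G.~Magni and J.~Rojo, \textit{SMEFiT: a flexible toolbox for global interpretations of particle physics data with effective field theories}, Eur. Phys. J. C \textbf{83} (2023) 393.

\bibitem{Kitanidis} P.~K.~Kitanidis, \textit{Quasi-linear geostatistical theory for inversing}, Water Resour. Res. \textbf{31} (1995) 2411.

\bibitem{Oliver} D.~S.~Oliver, N.~He and A.~C.~Reynolds, \textit{Conditioning permeability fields to pressure data}, 5th European Conference on the Mathematics of Oil Recovery (1996).

\bibitem{DelDebbio} L.~Del Debbio, T.~Giani and M.~Wilson, \textit{Bayesian approach to inverse problems: an application to NNPDF closure testing}, arXiv:2111.05787.

\bibitem{CMMM} M.~N.~Costantini, M.~Madigan, L.~Mantani and J.~M.~Moore, \textit{A critical study of the Monte Carlo replica method}, arXiv:2404.10056.

\bibitem{Costantini} M.~N.~Costantini, \textit{Propagating data noise through the fit: the Monte Carlo replica distribution}, arXiv:2606.28492.

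\bibitem{Elmer} N.~Elmer, S.~Krippendorf and M.~Ubiali, \textit{Faithful uncertainties in ML-based inverse problems: GPs, NNs and NTKs for the triplet PDF}, arXiv:2610.30239.

\bibitem{Bardsley} J.~M.~Bardsley, A.~Solonen, H.~Haario and M.~Laine, \textit{Randomize-then-optimize: a method for sampling from posterior distributions in nonlinear inverse problems}, SIAM J. Sci. Comput. \textbf{36} (2014) A1895.

\bibitem{Cramer} H.~Cram\'er, \textit{\"Uber eine Eigenschaft der normalen Verteilungsfunktion}, Math. Z. \textbf{41} (1936) 405.

\bibitem{Bates} D.~M.~Bates and D.~G.~Watts, \textit{Relative curvature measures of nonlinearity}, J. Roy. Statist. Soc. B \textbf{42} (1980) 1.

\bibitem{Adler} R.~J.~Adler and J.~E.~Taylor, \textit{Random Fields and Geometry}, Springer (2007), Chapter~2.

\bibitem{Pazman} A.~P\'azman, \textit{Probability distribution of the multivariate nonlinear least squares estimates}, Kybernetika \textbf{20} (1984) 209.

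\end{thebibliography}

\end{document}
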